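# A Feasible Sequential System of Linear Equations Method for Stochastic Programs with Recourse: Polylogarithmic Work at Regular Solutions for Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic quadratic programs with bounded feasible sets, linearly independent active first-stage gradients, and a strictly feasible second stage. The random data are smooth on a cube, or Gaussian. We give a feasible method that solves only linear systems. Its gradients come from a lattice rule applied to barrier solutions of the second stage, extrapolated in the barrier parameter. Every accumulation point is a Karush-Kuhn-Tucker (KKT) point. Suppose that one of them satisfies the second-order sufficient condition, with locally Lipschitz first-stage Hessians, and, for data on a cube, a transversality condition. Then convergence is Q-quadratic without strict complementarity, and accuracy $\varepsilon$ costs $O(\varepsilon^{-\delta})$ linear systems in total, for any prescribed $\delta>0$. For analytic or Gaussian data in dimension $r$, the total is $O(\log^{2r+4}(1/\varepsilon))$.

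## 1. Introduction

In a stochastic program with recourse, a decision is taken before a random vector is observed and is corrected afterwards. We are concerned with the problem

$$\min\ f(x)=P(x)+Q(x)\quad\text{subject to}\quad c(x)\le0,\tag{1a}$$

$$Q(x)=\int_\Omega\max\Big\{-\tfrac12y^TGy+y^T(h(\omega)-Tx)\ \Big|\ Wy\le q\Big\}\,p(\omega)\,d\omega.\tag{1b}$$

Here $P:R^n\to R$ and $c:R^n\to R^m$ are $C^2$. The matrix $G\in R^{s\times s}$ is symmetric with smallest eigenvalue $\sigma>0$, and $T\in R^{s\times n}$, $W\in R^{t\times s}$, $q\in R^t$. The function $p$ is a probability density on $\Omega\subset R^r$, and $h$ is integrable with respect to it.

Write $\mathcal F=\{x\mid c(x)\le0\}$, $\mathcal Z=\{y\mid Wy\le q\}$, $A(x)=\nabla c(x)\in R^{n\times m}$, and $I_0(x)=\{i\mid c_i(x)=0\}$. Two assumptions are in force throughout.

*Assumption 1.* The sets $\mathcal F$ and $\mathcal Z$ are nonempty and bounded.

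*Assumption 2.* For each $x\in\mathcal F$, the family $\{\nabla c_i(x)\}_{i\in I_0(x)}$ is linearly independent.

Models of this kind go back to Rockafellar and Wets [1], and Chen et al. [2] solved them by a Newton method with lattice rules. Zhou et al. [3] combined quasi-Monte-Carlo sampling with the feasible sequential system of linear equations (SSLE) approach of [4, 5]. Assuming a gradient error of order $N^{-1}$ for $N$ samples, up to logarithms, they proved global convergence. They also proved superlinear convergence under second-order sufficiency, strict complementarity, and a Dennis-Moré condition, and asked whether strict complementarity can be dropped. For deterministic problems this is known to be possible [6, 7].

A fast rate per iteration says little about cost, however. In [3], an iteration whose direction has length $\varepsilon$ solves at least a constant times $\varepsilon^{-1/\delta_2}$ quadratic programs, where $\delta_2<1$. The obstacle is that the integrand has kinks. For linear recourse, Heitsch et al. [8] obtained rates near $N^{-1}$ when the effective dimension is close to two. Preintegration [9] smooths a kink under a monotonicity condition, which cannot in general be omitted [10]. Sparse grids [11] reach high order for smooth integrands.

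High accuracy is also possible when the pieces of the integrand are described explicitly. For affine $h$, one can list the polyhedra on which the second-stage solution is affine [12] and integrate over each; see [13, 14] for linear recourse and [15] for curved domains. Such a list can be exponentially long, and our method forms none.

We use barrier solutions of the second stage, as in [16], and extrapolate in the barrier parameter, an idea found in [17]. The closest analysis is that of Bach [18], who extrapolates a smoothing parameter under strict complementarity and a rank condition. These hypotheses fail at the kinks over which we integrate. Kublik and Tsai [19] use a related extrapolation for surface integrals.

The method has the following properties.

(a) With the sampling rule and error bound of [3], it converges globally. Under second-order sufficiency and locally Lipschitz Hessians it has any prescribed Q-order $\theta\in(1,2]$. Neither strict complementarity nor a Dennis-Moré condition is needed (Theorems 10 and 15).

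(b) Suppose that the data are smooth and the second stage is strictly feasible (Assumption 3). Near a *regular* point (Definition 16), our lattice rule has any prescribed order, with no nondegeneracy assumption on $\mathcal Z$ (Theorem 21). A fixed weighted sum of exact second-stage solutions has order at most two wherever $Q$ is smooth and not quadratic (Proposition 24).

(c) At a regular solution that satisfies the conditions in (a) and (b), the whole run to accuracy $\varepsilon$ needs $O(\varepsilon^{-\delta})$ linear systems, and $O(\log^{2r+4}(1/\varepsilon))$ for analytic data (Theorem 22). This is the main result.

(d) For a nondegenerate Gaussian $h$ every point is regular. For smooth data on a cube and a strongly convex first stage, the solution is regular after almost every shift of $h$ (Corollary 23).

The bounds are asymptotic and assume exact arithmetic. Their constants depend on the problem and are not claimed to be polynomial in its size.

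Section 2 states the algorithm. Sections 3 and 4 treat global convergence and the rate per iteration. Section 5 bounds the total work, and Section 6 concludes.

## 2. Algorithm

The letter $C$ denotes positive constants that may change from line to line. Let $W_j^T$ be the rows of $W$ and $w_j(y)=q_j-W_j^Ty$. Let $z_0(u)$ minimize $\frac12y^TGy-u^Ty$ on $\mathcal Z$. When $\mathcal Z^\circ=\{y\mid Wy<q\}$ is nonempty and $\mu>0$, let $z_\mu(u)$ minimize

$$\frac1\mu\Big(\tfrac12y^TGy-u^Ty\Big)-\sum_j\log w_j(y).\tag{2}$$

In both cases $y=z_\mu(u)$ is characterized by the existence of a multiplier $\pi$ with

$$Gy+W^T\pi=u,\qquad \pi_jw_j(y)=\mu,\qquad \pi\ge0,\quad w(y)\ge0.\tag{3}$$

By strong convexity, $z_\mu$ is $(1/\sigma)$-Lipschitz. Put

$$F(v,\mu)=\int_\Omega z_\mu(h(\omega)-v)\,p(\omega)\,d\omega .$$

Then $\nabla Q(x)=-T^TF(Tx,0)$, and $\nabla Q$ is $(\|T\|^2/\sigma)$-Lipschitz.

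The algorithm uses approximations $g_\ell$ of $\nabla f$, indexed by a level $\ell=1,2,\dots$. We always require (G1) below. For rates at a point $x^*$ we also require (G2).

**(G1)** For some $b_0>0$, $\|g_\ell-\nabla f\|\le C\ell^{-b_0}$ on $\mathcal F$.

**(G2)** $\|g_\ell-\nabla f\|\le C2^{-\ell}$ on a fixed neighborhood of $x^*$.

The error bound assumed in [3] gives both, with $2^\ell\ell^{m-1}$ samples. Our own approximations need the following hypothesis.

*Assumption 3.* There is a point $\bar y\in\mathcal Z^\circ$, and one of the following holds.

(A) $\Omega=[-1,1]^r$, and $h$, $p$ are $C^\infty$ near $\Omega$, with $\|\partial^\beta h\|+|\partial^\beta p|\le C_\beta$ there for every multi-index $\beta$.

(B) $\Omega=R^s$, $r=s$, $h(\omega)=\omega$, and $(1+\|\omega\|)^{|\beta|}|\partial^\beta p(\omega)|\le C_\beta e^{-\|\omega\|}$ for every $\beta$.

The data are of (Gevrey) *class* $\gamma\ge1$ if one can take $C_\beta=C^{|\beta|+1}|\beta|!^\gamma$, and *analytic* if $\gamma=1$. Nondegenerate Gaussian densities are analytic data of type (B), by Cauchy's estimate on balls of radius a small multiple of $1+\|\omega\|$. For $\gamma>1$, class $\gamma$ is closed under products, composition, and local inversion, and it contains partitions of unity [20, 21].

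Set $\Psi(\zeta)=(\tanh\zeta_1,\dots,\tanh\zeta_r)$ in case (A) and $\Psi(\zeta)=\zeta$ in case (B). Let $\hat h=h\circ\Psi$ and $\hat p=(p\circ\Psi)\det\Psi'$. For $M,L\ge1$, define the lattice sum

$$F_{M,L}(v,\mu)=M^{-r}\sum_{\zeta\in M^{-1}\mathbb Z^r,\ \|\zeta\|\le L}\hat p(\zeta)\,\tilde z_\mu(\hat h(\zeta)-v).$$

Here $\tilde z_\mu$ is computed by the damped Newton method for (2), started at $\bar y$ and stopped when the Newton decrement is at most $e^{-L}$.

For an integer $K\ge2$, put $\kappa=e^{-1/K}$ and

$$R(X)=\prod_{i=1}^{K-1}\frac{X-\kappa^i}{1-\kappa^i},\qquad R(X)^{r+1}=\sum_jR_jX^j,\qquad E(v)=\sum_jR_jF_{M,L}(v,\kappa^j\mu).\tag{4}$$

All barrier parameters in (4) lie in $[e^{-r-1}\mu,\mu]$. Let $Y(v)=E(v)$ if $\|E(v)-F_{M,L}(v,\mu)\|\le\mu^{1/4}$, and $Y(v)=F_{M,L}(v,\mu)$ otherwise. We take $g_\ell(x)=\nabla P(x)-T^TY(Tx)$, with one of two parameter choices.

**Rule I** ($K$ fixed): $\mu=2^{-\ell/(K-1)}$, $M=1/\mu$, $L=2\ell$.

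**Rule II** ($b>0$ fixed): $K=\ell+1$, $\mu=\ell^{-b}$, $M=L=\ell^{1+b}$.

**Lemma 4.** *Let $\bar y\in\mathcal Z^\circ$. The following statements hold uniformly in $u$.*

(a) *For $\mu>0$, $\|z_\mu(u)-z_0(u)\|\le\sqrt{t\mu/\sigma}$ and $\|\pi\|\le C_0(1+\|u\|+\mu)$.*

(b) *For $0<\mu\le1$, $\|\partial^\beta z_\mu(u)\|\le C^{|\beta|+1}|\beta|!\,\mu^{-|\beta|/2}$.*

(c) *For $0<\mu\le1$, computing $\tilde z_\mu(u)$ takes $O((1+\|u\|)/\mu+\log L)$ linear systems, and $\|\tilde z_\mu(u)-z_\mu(u)\|\le Ce^{-L}$.*

*Proof.* (a) Let $(y,\pi)$ and $(y^0,\pi^0)$ solve (3) for $\mu$ and for $0$. Then
$$(y-y^0)^TG(y-y^0)=(\pi-\pi^0)^T(w(y)-w(y^0))\le t\mu.$$
The bound on $\pi$ follows from $\pi^Tw(\bar y)=t\mu+(u-Gy)^T(y-\bar y)$.

(b) Let $y=z_\mu(u)$, let $B$ have rows $W_j^T/w_j(y)$, and let $H=G/\mu+B^TB$. For increments $(u',y')$, equation (3) reads
$$y'=H^{-1}\big(u'/\mu-B^T\varphi(By')\big),$$
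where $\varphi(\xi)=\xi^2/(1-\xi)$ acts componentwise. We allow complex increments and use the Hermitian norm defined by $H$. It satisfies
$$\|By'\|\le\|y'\|_H,\qquad\|H^{-1}B^T\xi\|_H\le\|\xi\|,\qquad\|H^{-1}u'/\mu\|_H\le\|u'\|/\sqrt{\sigma\mu}.$$
If $\|u'\|\le\sqrt{\sigma\mu}/10$, the right side of the equation maps the ball $\|y'\|_H\le1/5$ into the ball of radius $1/10+1/20$, with Lipschitz constant at most $9/16$. The fixed point is bounded and holomorphic in $u'$. For real $u'$ it is real and keeps all slacks positive, so it equals $z_\mu(u+u')-y$. Cauchy's estimate gives (b).

(c) The function (2) is standard self-concordant. A damped Newton step with decrement $\delta$ lowers it by at least $\delta-\log(1+\delta)$, and the next decrement is at most $2\delta^2$. If $\delta<1$, the distance to the minimizer in the local norm is at most $\delta/(1-\delta)$ [22, Section 4.1]. The initial gap is $O((1+\|u\|)/\mu)$, and the Hessian is at least $\sigma$ times the identity. These facts give (c). □

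**Lemma 5.** *Under Assumption 3, for $0<\mu\le1$, $v$ in a bounded set, and integers $j>r$,*

$$\|F_{M,L}(v,\mu)-F(v,0)\|\le C\big(\sqrt\mu+M^{-1}+e^{-L/2}\big),\tag{5}$$

$$\|F_{M,L}(v,\mu)-F(v,\mu)\|\le C_j(M\sqrt\mu)^{-j}+Ce^{-L/2}.\tag{6}$$

*For data of class $\gamma$, one can take $C_j=C^{j+1}j!^\gamma$. Both rules satisfy (G1).*

*Proof.* The function $\varphi(\zeta)=\hat p(\zeta)z_\mu(\hat h(\zeta)-v)$ has integral $F(v,\mu)$. Both $\varphi$ and its first derivatives are $O(e^{-\|\zeta\|})$, uniformly in $\mu$. Truncation and the use of $\tilde z_\mu$ therefore cost $O(e^{-L/2})$, and the full lattice sum has error $O(1/M)$. With Lemma 4(a), this gives (5).

Next, $\tanh\zeta$ and $e^{2|\mathrm{Re}\,\zeta|}\operatorname{sech}^2\zeta$ are bounded on $|\mathrm{Im}\,\zeta|\le1$. Lemma 4(b) and the chain and product rules then give $\|\partial_i^j\varphi\|\le C_j\mu^{-j/2}e^{-\|\zeta\|}$, with the stated constants in class $\gamma$. By Poisson summation (compare [23]), the error of the full lattice sum is
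$$\Big\|\sum_{\xi\in\mathbb Z^r\setminus0}\hat\varphi(M\xi)\Big\|\le CC_j(M\sqrt\mu)^{-j}\sum_{\xi\ne0}\|\xi\|_\infty^{-r-1}.$$
This gives (6).

For both rules the right side of (5) is $O(\sqrt\mu)$. Hence $\|Y(v)-F(v,0)\|\le C\mu^{1/4}$, and (G1) follows. □

We turn to the first stage. For $x\in\mathcal F$, let $\Gamma=A^TA-\operatorname{diag}c(x)$ with $A=A(x)$. By Assumption 2, $\Gamma$ is positive definite. For $g\in R^n$, define

$$\begin{aligned}
\lambda&=-\Gamma^{-1}A^Tg,\qquad \rho=\|g+A\lambda\|+\|\min\{-c(x),\lambda\}\|,\\
\psi&=\|g+A\lambda\|^2-\sum_ic_i(x)\lambda_i^2+\|\min\{\lambda,0\}\|^2,\\
\bar d&=-(g+A\lambda)+A\Gamma^{-1}\big(\min\{\lambda,0\}-\vartheta\mathbf 1\big),\qquad \vartheta=\frac{\psi}{2+2\|\lambda\|_1}.
\end{aligned}$$

These are Lipschitz functions of $(x,g)$ for $x\in\mathcal F$ and bounded $g$.

**Lemma 6.** *We have $\rho=0$ if and only if $\psi=0$. For $g=\nabla f(x)$, this happens exactly when $x$ is a KKT point, and $\lambda$ is then its multiplier. Moreover,*

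$$g^T\bar d\le-\psi/2,\qquad \nabla c_i(x)^T\bar d\le-\vartheta\quad(i\in I_0(x)).\tag{7}$$

*Proof.* Each of $\rho=0$ and $\psi=0$ says that $g+A\lambda=0$, $\lambda\ge0$, and $c_i\lambda_i=0$ for all $i$. Any vector with these properties solves $\Gamma\lambda=-A^Tg$.

Since $A^T(g+A\lambda)=\operatorname{diag}(c)\lambda$, we get $g^T\bar d=-\psi+\vartheta\sum_i\lambda_i\le-\psi/2$. Since $A^TA=\Gamma+\operatorname{diag}c$, we get $\nabla c_i^T\bar d=\min\{\lambda_i,0\}-\vartheta$ when $c_i=0$. □

*Algorithm 7.*

**(S.0)** (Initialization) Choose $\theta\in(1,2]$, $\Delta_0>0$, and $x^0$ with $c(x^0)<0$. Set $\ell_{-1}=0$ and $k=0$.

**(S.1)** (Choice of Level) Let $\ell_k$ be the first integer $\ell\ge\max\{\ell_{k-1}+1,2^{\sqrt k}\}$ with
$$2^{-\ell}\le\rho(x^k,g_\ell(x^k))^\theta.\tag{8}$$
Put $g^k=g_{\ell_k}(x^k)$. Evaluate $\lambda^k$, $\rho_k$, $\psi_k$, $\bar d^k$ at $(x^k,g^k)$.

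**(S.2)** (Trial Point) Take the working set $I=\{i\mid c_i(x^k)\ge-\sqrt{\rho_k}\}$. Let $H_k$ be the forward difference Jacobian of $g_{\ell_k}(\cdot)+A(\cdot)\lambda^k$ at $x^k$, with increment $2^{-\ell_k/2}$. Put
$$B_k=\begin{pmatrix}H_k&A_I(x^k)\\A_I(x^k)^T&0\end{pmatrix}.$$
If $B_k$ is singular, go to (S.4). Otherwise solve
$$B_k\binom d\eta=-\binom{g^k}{c_I(x^k)},\qquad B_k\binom{\hat d}{\hat\eta}=-\binom0{c_I(x^k+d)+\|d\|^2\mathbf 1},\tag{9}$$
and set $\hat x^k=x^k+d+\hat d$.

**(S.3)** (Acceptance) If $c(\hat x^k)<0$ and $\rho_k+\|\hat x^k-x^k\|\le\Delta_k$, set $x^{k+1}=\hat x^k$ and $\Delta_{k+1}=\Delta_k/2$, and go to (S.5).

**(S.4)** (Descent Step) Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $c(x^k+\alpha\bar d^k)<0$ and
$$P(x^k+\alpha\bar d^k)-P(x^k)+\alpha(g^k-\nabla P(x^k))^T\bar d^k+\frac{\alpha^2\|T\|^2}{2\sigma}\|\bar d^k\|^2\le-\frac{\alpha\psi_k}4.\tag{10}$$
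Set $x^{k+1}=x^k+\alpha_k\bar d^k$ and $\Delta_{k+1}=\Delta_k$.

**(S.5)** Increase $k$ by one and return to (S.1).

*Remarks*

(a) The first-stage devices are adapted from earlier work. The multiplier estimate is a variant of that in [24], the working set comes from [25], the local step follows [6], and the correction $\hat d$ follows [4].

(b) Only first derivatives are used, and $Q$ itself is never evaluated. Each $g_\ell$ is evaluated at most $n+1$ times in the whole run.

**Lemma 8.** *If (S.1) does not terminate, then $x^k$ is a KKT point. Otherwise $x^{k+1}$ is well defined and strictly feasible.*

*Proof.* If (8) fails for all large $\ell$, then (G1) gives $\rho(x^k,\nabla f(x^k))=0$. Otherwise $\rho_k>0$, so $\psi_k>0$. By (7), the left side of (10) is at most $-\alpha\psi_k/2+C\alpha^2$. Since $c(x^k)<0$, all small $\alpha$ are accepted. □

From now on we suppose that the algorithm generates an infinite sequence.

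## 3. Convergence

Let $\mathcal D$ be the set of iterations that use (S.4).

**Lemma 9.** *We have $\psi_k\to0$ along $\mathcal D$, $\rho_k\to0$ outside $\mathcal D$, and $\|x^{k+1}-x^k\|\to0$.*

*Proof.* Outside $\mathcal D$ the number $\Delta_k$ is halved each time. These $\Delta_k$ are therefore summable, and they bound both $\rho_k$ and the step. In particular, $f$ increases by at most $C\Delta_k$.

For $k\in\mathcal D$, (10), (G1), and the Lipschitz bound on $\nabla Q$ give
$$f(x^{k+1})\le f(x^k)-\alpha_k\psi_k/4+C2^{-b_0\sqrt k}.$$
As $f$ is bounded on $\mathcal F$, we obtain $\sum_{k\in\mathcal D}\alpha_k\psi_k<\infty$.

Suppose that $\psi_k$ stays away from zero along a subsequence of $\mathcal D$. We may assume that $x^k\to\bar x$ along it. Then $g^k\to\nabla f(\bar x)$. By (7), $\bar d^k$ tends to a vector $\bar d$ with $\nabla c_i(\bar x)^T\bar d<0$ for all $i\in I_0(\bar x)$. Hence both tests in (S.4) hold for all $\alpha$ in a fixed interval $(0,\bar\alpha]$ and all large $k$ in the subsequence. This contradicts summability.

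Finally, $\|\bar d^k\|\le C\sqrt{\psi_k}$, so the steps also tend to zero along $\mathcal D$. □

Lemmas 6 and 9, together with (G1) and continuity, give the following result.

**Theorem 10.** *Under Assumptions 1 and 2 and (G1), the sequence $\{(x^k,\lambda^k)\}$ is bounded, and each of its accumulation points is a KKT pair of (1).*

## 4. Rate of Convergence

Let $(x^*,\lambda^*)$ be an accumulation point. Put $I_0=I_0(x^*)$ and $e_k=\|x^k-x^*\|$. In this section we assume (G2) and the following condition.

*Assumption 11.* The Hessians of $f$ and of each $c_i$ exist and are Lipschitz near $x^*$. The matrix $H^*=\nabla^2f(x^*)+\sum_i\lambda_i^*\nabla^2c_i(x^*)$ satisfies $\xi^TH^*\xi>0$ for every $\xi\ne0$ in the cone
$$\{\xi\mid\nabla c_i(x^*)^T\xi\le0,\ \ \lambda_i^*\nabla c_i(x^*)^T\xi=0\quad(i\in I_0)\}.$$

Under strict complementarity this is the second-order condition of [3]. The next lemma is a known error bound [26], and we include its short proof.

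**Lemma 12.** *For feasible $x$ near $x^*$, $C^{-1}\|x-x^*\|\le\rho(x,\nabla f(x))\le C\|x-x^*\|$.*

*Proof.* The upper bound is Lipschitz continuity. Suppose that $\rho=o(\|x-x^*\|)$ along a sequence $x\to x^*$. Along a subsequence,
$$\big(x-x^*,\ \lambda(x,\nabla f(x))-\lambda^*\big)/\|x-x^*\|\to(\xi,\eta),\qquad\|\xi\|=1.$$
In the limit, $H^*\xi+A(x^*)\eta=0$. Also $\eta_i=0$ for $i\notin I_0$, $\nabla c_i(x^*)^T\xi=0$ if $\lambda_i^*>0$, and $\min\{-\nabla c_i(x^*)^T\xi,\eta_i\}=0$ for the remaining $i$. So $\xi$ lies in the cone and $\xi^TH^*\xi=0$, a contradiction. □

**Lemma 13.** *The whole sequence converges to $(x^*,\lambda^*)$. For large $k$, the working set is $I_0$, and*

$$C^{-1}e_k\le\rho_k\le Ce_k,\qquad2^{-\ell_k}\le Ce_k^\theta,\qquad\|\lambda^k-\lambda^*\|\le Ce_k.\tag{11}$$

*Proof.* The steps tend to zero. If $\{x^k\}$ did not converge, it would have an accumulation point on every small sphere about $x^*$. Theorem 10 and Lemma 12 exclude this. Thus $(x^k,\lambda^k)\to(x^*,\lambda^*)$ and $\rho_k\to0$.

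By (G2) and (8),
$$|\rho_k-\rho(x^k,\nabla f(x^k))|\le C2^{-\ell_k}\le C\rho_k^\theta=o(\rho_k).$$
Lemma 12 and the Lipschitz continuity of $\lambda$ now give (11). For $i\in I_0$ we have $|c_i(x^k)|\le C\rho_k\le\sqrt{\rho_k}$. The other constraints stay away from zero. □

**Lemma 14.** *For large $k$, the matrix $B_k$ is nonsingular, $c(\hat x^k)<0$, and $\|\hat x^k-x^*\|\le Ce_k^\theta$.*

*Proof.* By (G2) and (11), $\|H_k-H^*\|\le C(e_k+2^{-\ell_k/2})\le Ce_k^{\theta/2}$. Assumptions 2 and 11 show that the limit of $B_k$ is nonsingular. With $I=I_0$, the first system in (9) gives
$$B_k\binom{x^k+d-x^*}{\eta-\lambda_I^*}=\binom{H_k(x^k-x^*)-g^k-A_I(x^k)\lambda_I^*}{A_I(x^k)^T(x^k-x^*)-c_I(x^k)}.$$
The right side is $O(e_k^{1+\theta/2}+e_k^2+2^{-\ell_k})=O(e_k^\theta)$. Hence $\|d\|=(1+o(1))e_k>0$.

Since $c_I(x^k+d)=O(\|d\|^2)$, the second system gives $\hat d=O(\|d\|^2)$, and
$$c_I(\hat x^k)=c_I(x^k+d)+A_I(x^k)^T\hat d+O(\|d\|^3)=-\|d\|^2\mathbf 1+O(\|d\|^3)<0.$$
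The other constraints are negative by continuity. □

**Theorem 15.** *Under Assumptions 1, 2, and 11, (G1), and (G2), the trial point is accepted for all large $k$, and*

$$e_{k+1}\le Ce_k^\theta,\qquad\ell_k\le\theta\log_2(1/e_k)+C.\tag{12}$$

*Proof.* By Lemmas 13 and 14, $\rho_k+\|\hat x^k-x^k\|\le Ce_k\to0$. If only finitely many trial points were accepted, $\Delta_k$ would eventually be constant and (S.3) would succeed. So there are infinitely many acceptances. After an acceptance at a large $k$,
$$\rho_{k+1}+\|\hat x^{k+1}-x^{k+1}\|\le Ce_k^\theta\le\rho_k/2\le\Delta_{k+1}.$$
The next trial point is therefore accepted too. This proves the first bound.

Put $a_k=\theta\log_2(1/e_k)$. Since $\rho(x^k,g_\ell(x^k))\ge C^{-1}e_k-C2^{-\ell}$ and $\theta>1$, test (8) holds for large $k$ whenever $\ell\ge a_k+C$. Hence
$$\ell_k\le\max\{\ell_{k-1}+1,\ 2^{\sqrt k}+1,\ a_k+C\}.$$
By the first bound, $a_k$ grows at least geometrically. So eventually $a_k\ge a_{k-1}+1$ and $a_k\ge2^{\sqrt k}$. Induction gives the second bound. □

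## 5. Computational Cost

Assumption 3 holds in Lemmas 17–20. Our task is to verify (G2) for Rules I and II, although their barrier parameters are much larger than $2^{-\ell}$.

*Definition 16.* In case (B), every $v\in R^s$ is *regular*. In case (A), $v$ is *regular* if

$$h'(\omega)\mathcal T(\omega)+G\ker W_{J_0}+\operatorname{range}W_{J_+}^T=R^s\tag{13}$$

for every $\omega\in\operatorname{supp}p$ and every solution $(y,\pi)$ of (3) with $\mu=0$ and $u=h(\omega)-v$. Here $J_0=\{j\mid w_j(y)=0\}$, $J_+=\{j\mid\pi_j>0\}$, and $\mathcal T(\omega)$ is spanned by the coordinate directions $i$ with $|\omega_i|<1$.

Condition (13) permits kinks and asks only that $h$ cross them transversally. For instance, it holds for every $v$ if $\operatorname{supp}p$ lies in the open cube and $h'$ is onto there.

We first introduce coordinates in which each slack is a monomial times a positive function. They are of the type used for hyperplane arrangements in [27].

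**Lemma 17.** *There are finitely many charts with the properties below. Each chart consists of indices $j_1,\dots,j_s$ of independent rows of $W$, a bounded box $V$ relatively open in $[0,\infty)^s$, integers $i(j)\in\{0,\dots,s\}$ with $i(j_l)=l$, and a smooth function $\chi$ compactly supported in $V$. Define $y(\tau)$ by $w_{j_l}(y(\tau))=\tau_1\cdots\tau_l$, and let $\tau(y)$ be the inverse map on $\mathcal Z^\circ$.*

(a) *$w_j(y(\tau))=\tau_1\cdots\tau_{i(j)}\tilde w_j(\tau)$, where $\tilde w_j$ is a polynomial that is positive on $V$.*

(b) *If $i(j)\ge1$, then $w_j=\sum_{l\ge i(j)}a_{jl}w_{j_l}$ identically, for constants $a_{jl}$.*

(c) *For every $y\in\mathcal Z^\circ$, the sum of $\chi(\tau(y))$ over the charts is $1$.*

*The functions $\chi$ can be chosen of any class $\gamma>1$.*

*Proof.* For $y\in\mathcal Z^\circ$, let $\Lambda(y)=\big(y,(w_i/(w_i+w_j))_{i,j}\big)$. The closure of $\Lambda(\mathcal Z^\circ)$ is compact. Take a point $\Lambda^0=\lim\Lambda(y^k)$ in it. After passing to a subsequence, one ordering sorts the slacks $w_j(y^k)$ for all $k$.

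Scan the rows from the smallest slack to the largest, keeping each row that is independent of those already kept. Since $\mathcal Z$ is bounded, $s$ rows are kept. Call them $j_s,\dots,j_1$, in that order. Then $\tau_1=w_{j_1}$, and $\tau_l=w_{j_l}/w_{j_{l-1}}\le1$ at $y^k$ for $l\ge2$. So $\tau(y)$ is a continuous function of $\Lambda(y)$ near $\Lambda^0$, and $\tau(y^k)$ has a limit $\tau^0$.

For kept rows, (a) and (b) hold with $\tilde w_j=1$. For any other row with $\lim w_j(y^k)>0$, put $i(j)=0$.

For a remaining row $j$, we have $w_j(y^k)\to0$, so $W_j\ne0$. Let $j_s,\dots,j_i$ be the rows kept before $j$ was scanned, and put $i(j)=i$. Then $W_j=\sum_{l\ge i}a_{jl}W_{j_l}$. The function $w_j-\sum_{l\ge i}a_{jl}w_{j_l}$ is constant and tends to zero along $y^k$, which gives (b). The quotient $\tilde w_j=w_j/w_{j_i}$ is a polynomial in $\tau$, and $\tilde w_j(\tau^0)\ge1$. Thus (a) holds on a small box $V$ about $\tau^0$.

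By (a), positive points of $V$ are mapped into $\mathcal Z^\circ$. Also $\Lambda(y(\tau))$ extends analytically to $V$, as one sees by cancelling the shorter monomial in each quotient. Choose a neighborhood of $\Lambda^0$ on which $\tau(y)$ stays in a compact subset of $V$.

Finitely many such neighborhoods cover the closure of $\Lambda(\mathcal Z^\circ)$. Take a subordinate partition of unity $\{\varphi\}$. Set $\chi(\tau)=\varphi(\Lambda(y(\tau)))$ on $V$, and $\chi=0$ elsewhere. This gives (c). □

In each chart we append a coordinate $\tau_{s+1}\ge0$ and define

$$\mu(\tau)=\tau_1\cdots\tau_{s+1},\qquad\pi_j(\tau)=\frac{\tau_{i(j)+1}\cdots\tau_{s+1}}{\tilde w_j(\tau)},\qquad U(\tau)=Gy(\tau)+W^T\pi(\tau).$$

These functions are analytic on $V\times[0,\infty)$. They satisfy (3) with $u=U(\tau)$, and $\pi_{j_s}=\tau_{s+1}$.

For positive $\tau$ we have $y(\tau)=z_{\mu(\tau)}(U(\tau))$, and $z_\mu(u)$ is smooth in $(u,\mu)$ for $\mu>0$. Hence $\tau\mapsto(U(\tau),\mu(\tau))$ is a diffeomorphism from the positive part of $V\times[0,\infty)$ onto $\{(u,\mu)\mid\mu>0,\ \tau(z_\mu(u))\in V\}$.

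**Lemma 18.** *Let $\tau^0\in V\times[0,\infty)$ with $\mu(\tau^0)=0$. Let $J_0$ and $J_+$ be the index sets of $(y(\tau^0),\pi(\tau^0))$. Then the vectors $\partial_iU(\tau^0)$ with $\tau_i^0>0$ span $G\ker W_{J_0}+\operatorname{range}W_{J_+}^T$.*

*Proof.* Let $o$ and $o'$ be the first and last indices with $\tau_i^0=0$. Then $J_0=\{j\mid i(j)\ge o\}$ and $J_+=\{j\mid i(j)\ge o'\}$. We hold the zero coordinates at zero and vary the others.

The point $y$ then depends only on $\tau_1,\dots,\tau_{o-1}$. These are coordinates on the affine space $\{w_{j_l}=0,\ l\ge o\}$. By Lemma 17(b), the derivatives of $y$ span $\ker W_{J_0}$.

The multipliers $\pi_j$ with $j\notin J_+$ stay zero. For $o'\le l\le s$, put $\eta_l=1/(\tau_{l+1}\cdots\tau_{s+1})$. This is a change of the variables $\tau_{o'+1},\dots,\tau_{s+1}$. For $j\in J_+$, Lemma 17(b) gives $\pi_j=1/(a_j^T\eta)$ and $W_j=Ba_j$. Here $a_j=(a_{jl})_{l\ge o'}$, padded with zeros, and $B$ has columns $W_{j_l}$, $l\ge o'$. Therefore
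$$\frac{\partial(W^T\pi)}{\partial\eta}=-B\sum_{j\in J_+}\pi_j^2a_ja_j^T.$$
The $a_j$ include all coordinate vectors, so the sum is positive definite. The range of this derivative is thus $\operatorname{range}B=\operatorname{range}W_{J_+}^T$. The two groups of variables are disjoint, and the claim follows. □

For a function $\Phi$ on $[0,\infty)^\nu$, define
$$\langle\Phi\rangle(\mu)=\int_{(0,\infty)^{\nu-1}}\Phi\Big(\xi_1,\dots,\xi_{\nu-1},\frac\mu{\xi_1\cdots\xi_{\nu-1}}\Big)\frac{d\xi_1}{\xi_1}\cdots\frac{d\xi_{\nu-1}}{\xi_{\nu-1}}.$$
For $\nu=1$ this means $\Phi(\mu)$. Such integrals are known to have expansions in powers and logarithms of $\mu$ [28]. We need explicit constants and will argue directly.

**Lemma 19.** *Let $v^*$ be regular. There are a ball $\mathcal B$ about $v^*$, a number $\mu_*\in(0,1]$, and finitely many functions $\Phi(\xi,v)$, each with $\xi\in[0,\infty)^\nu$ for some $1\le\nu\le r+1$, such that*

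$$F(v,\mu)=\sum_\Phi\langle\Phi(\cdot,v)\rangle(\mu)\qquad(v\in\mathcal B,\ 0<\mu\le\mu_*).\tag{14}$$

*Uniformly in $v$, they satisfy $\|\partial_\xi^\beta\Phi\|\le C_\beta e^{-\|\xi\|/C}$. For data of class $\gamma>1$, one can take $C_\beta=C^{|\beta|+1}|\beta|!^\gamma$.*

*Proof.* By Lemma 17(c), it is enough to treat $\int\chi(\tau(z_\mu))\,z_\mu\,p\,d\omega$ for one chart.

*Case (A).* By Lemma 4(a), $\tau_{s+1}$ is bounded by a constant $C_1$ when $\mu\le1$ and $\|v-v^*\|\le1$. Let $\mathcal K$ be the compact set of pairs $(\omega,\tau)$ with
$$\omega\in\operatorname{supp}p,\quad\tau\in\operatorname{supp}\chi\times[0,C_1],\quad\mu(\tau)=0,\quad h(\omega)-U(\tau)=v^*.$$

Fix $(\omega^0,\tau^0)\in\mathcal K$. Call a variable $\omega_i$ free if $|\omega_i^0|<1$, and $\tau_i$ free if $\tau_i^0>0$. By (13) and Lemma 18, the map $h(\omega)-U(\tau)$ has rank $s$ in the free variables. We may therefore replace $s$ free variables by $v=h(\omega)-U(\tau)$ and obtain local coordinates.

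The $\nu$ variables $\tau_i$ with $\tau_i^0=0$ are among the other $r+1$ coordinates, so $1\le\nu\le r+1$. Multiply one of them by the product of all free $\tau_i$. This is again a change of coordinates near the point. We now have coordinates $(v,\xi,\zeta)$, with $\xi\in R^\nu$ and $\zeta\in R^{r+1-\nu}$, in which
$$\mu=\xi_1\cdots\xi_\nu.$$
On a small coordinate box, $\tau>0$ is equivalent to $\xi>0$. The condition $\omega\in\Omega$ restricts $\zeta$ to a fixed sub-box, because the nonfree $\omega_i$ are components of $\zeta$.

Cover $\mathcal K$ by finitely many such boxes. Take subordinate cutoffs $\varphi$ whose sum is $1$ near $\mathcal K$. By compactness, the sum is $1$ at all pairs $(\omega,\tau)$ that contribute to the integral, provided that $v$ is close to $v^*$ and $\mu$ is small.

For positive $\tau$, the map $(\omega,\tau)\mapsto(\omega,v,\mu)$ is a diffeomorphism onto its image. So, for fixed $v$ and $\mu$, the variables $(\log\xi_1,\dots,\log\xi_{\nu-1},\zeta)$ parametrize $\omega$ injectively, with nonzero Jacobian
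$$\mathcal J=\det\big[\big((\xi_i\partial_{\xi_i}-\xi_\nu\partial_{\xi_\nu})\omega\big)_{i<\nu},\ \partial_\zeta\omega\big].$$
This function is smooth on the whole box, and its sign is constant on the connected set $\xi>0$. The change of variables gives (14) with
$$\Phi(\xi,v)=\pm\int\varphi\,\chi\,y\,p\,\mathcal J\,d\zeta.$$
Each $\Phi$ has compact support in $\xi$. The operations used preserve smoothness and class $\gamma$, which gives the bounds.

*Case (B).* Substitute $\omega=U(\tau)+v$ at fixed $\mu$. The Jacobian with respect to $\log\tau_1,\dots,\log\tau_s$ is
$$\mathcal J=\det\big[(\tau_i\partial_i-\tau_{s+1}\partial_{s+1})U\big]_{i\le s},$$
and its sign is constant for positive $\tau$. We obtain (14) with $\xi=\tau$, $\nu=r+1$, and $\Phi=\pm\chi_0\,\chi\,y\,p(U+v)\mathcal J$, where $\chi_0$ is any cutoff equal to $1$ for $\mu(\tau)\le1$.

Let $\varphi$ be a cutoff that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. With $C_0$ from Lemma 4(a), choose
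$$\chi_0=1-\varphi(4C_0\tau_1\cdots\tau_s)\,\varphi(\tau_{s+1}/(4C_0)).$$
The two arguments have product $\mu(\tau)$, so $\chi_0=1$ when $\mu(\tau)\le1$. On the support of $\chi_0$, either $\tau_{s+1}\le8C_0$ or $C_0\mu(\tau)\le\tau_{s+1}/2$. In both cases Lemma 4(a) gives
$$1+\tau_{s+1}\le C(1+\|U+v\|).\tag{15}$$

The map $U$ is affine in $\tau_{s+1}$, with coefficients analytic near $\operatorname{supp}\chi$. In the chain rule for $p(U+v)$, a $j$th derivative of $p$ therefore comes with a factor at most $(1+\tau_{s+1})^j$, besides the usual constants. By (15) and (B), this factor is absorbed at a cost of $C^j$. The derivatives of $\mathcal J$ grow at most like $(1+\tau_{s+1})^s$, which is absorbed by half of the decay $e^{-\|U+v\|}$. The other half gives $e^{-\|\xi\|/C}$. □

**Lemma 20.** *Let $v^*$ be regular. For $K\ge2$, $v\in\mathcal B$, and $0<\mu\le\mu_*$,*

$$\Big\|\sum_jR_jF(v,\kappa^j\mu)-F(v,0)\Big\|\le A_K\mu^{K-1},\qquad\sum_j|R_j|\le11^{K(r+1)}.\tag{16}$$

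*For data of class $\gamma>1$, one can take $A_K=C^KK!^{(\gamma-1)(r+1)}$. Moreover, $F(\cdot,0)$ is $C^\infty$ on $\mathcal B$.*

*Proof.* Since $1-\kappa^i\ge i/(2K)$, the absolute values of the coefficients of $R$ sum to at most $(4K)^{K-1}/(K-1)!\le(4e)^K/4$. The corresponding sum for $S(X)=(1-X)R(X)$ is at most $11^K$. In particular, the second bound in (16) holds.

Let $D$ be the dilation $(D\varphi)(\mu)=\varphi(\kappa\mu)$. Since $S(\kappa^i)=0$ for $0\le i<K$, the operator $S(D)$ annihilates polynomials of degree below $K$. By Taylor's formula,
$$|S(D)\varphi(\xi)|\le11^K\min\big\{\sup|\varphi|,\ \xi^K\sup|\varphi^{(K)}|/K!\big\}.$$
Let $D_i$ be the dilation of $\xi_i$, and put
$$[\Phi]_K=\max_{J\subset\{1,\dots,\nu\}}K!^{-|J|}\sup\Big\|\prod_{i\in J}\partial_i^K\Phi\Big\|.$$
Applying the one-variable bound in each variable gives
$$\|S(D_1)\cdots S(D_\nu)\Phi(\xi)\|\le11^{K\nu}[\Phi]_K\prod_i\min\{\xi_i,1\}^K.\tag{17}$$

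The integrals in (14) converge absolutely, and the measure $d\xi_i/\xi_i$ is invariant under dilation. Hence $D\langle\Phi\rangle=\langle D_i\Phi\rangle$ for *every* $i$. We can thus assign one factor $S(D)$ to each variable:
$$S(D)^\nu\langle\Phi\rangle=\langle S(D_1)\cdots S(D_\nu)\Phi\rangle.$$

On the surface $\xi_1\cdots\xi_\nu=\mu\le1$, the product $\prod_i\min\{\xi_i,1\}$ is at most $\mu$. It is also at most $\exp(-\frac12\sum_{i<\nu}|\log\xi_i|)$, whose integral is $4^{\nu-1}$. We use the first bound for $K-1$ of the $K$ powers in (17), and the second for the last one. Applying the remaining $r+1-\nu$ factors $S(D)$, we obtain
$$\|S(D)^{r+1}F(v,\mu)\|\le4^r11^{K(r+1)}\mu^{K-1}\sum_\Phi[\Phi]_K.\tag{18}$$

Put $\varphi=R(D)^{r+1}F(v,\cdot)-F(v,0)$. Since $R(1)=1$, Lemma 4(a) gives $\varphi(\mu)\to0$ as $\mu\to0$. Also $(1-D)^{r+1}\varphi=S(D)^{r+1}F$.

If a function tends to zero at $0$ and its image under $1-D$ is bounded by $a\mu^{K-1}$, then telescoping bounds the function by $a\mu^{K-1}/(1-\kappa^{K-1})\le3a\mu^{K-1}$. Using this $r+1$ times with (18) proves (16). In class $\gamma$, the inequality $(K\nu)!\le\nu^{K\nu}K!^\nu$ gives $[\Phi]_K\le C^KK!^{(\gamma-1)(r+1)}$.

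It remains to prove smoothness. Fix an order $j$ and take $K>j+1$. Let $\varphi_i(v)$ be the extrapolated sum in (16) at $\mu=2^{-i}$. Then $\varphi_{i+1}-\varphi_i$ is $O(2^{-i(K-1)})$ in $C^0(\mathcal B)$. By Lemma 4(b), it is $O(2^{ij})$ in $C^{2j}(\mathcal B)$. The interpolation inequality $\|\cdot\|_{C^j}^2\le C\|\cdot\|_{C^0}\|\cdot\|_{C^{2j}}$ shows that these differences are summable in $C^j$. So the limit $F(\cdot,0)$ is $C^j$. □

**Theorem 21.** *Let Assumptions 1 and 3 hold, and let $Tx^*$ be regular.*

(a) *Rule I satisfies (G2). One evaluation uses $O(\ell^{r+1}2^{\ell(r+1)/(K-1)})$ linear systems.*

(b) *If the data are of class $\gamma\ge1$ and $b>(\gamma-1)(r+1)$, Rule II satisfies (G2). One evaluation uses $O(\ell^{2(r+1)(1+b)})$ linear systems.*

*Proof.* By (6) and (16), for $v\in\mathcal B$, large $\ell$, and $j>r$,
$$\|E(v)-F(v,0)\|\le A_K\mu^{K-1}+11^{K(r+1)}\Big[C_j\big(M\sqrt{e^{-r-1}\mu}\,\big)^{-j}+Ce^{-L/2}\Big].$$
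For Rule I, take $j=\max\{2K-2,r+1\}$. Each term is then $O(2^{-\ell})$.

For Rule II, we may increase $\gamma$ slightly so that $\gamma>1$. Take $j=\ell$. The three terms are at most
$$\big(C\ell^{(\gamma-1)(r+1)-b}\big)^\ell,\qquad\big(C\ell^{\gamma-1-b/2}\big)^\ell,\qquad C^\ell e^{-\ell^{1+b}/2}.$$
Since $r+1\ge2$, both inner exponents are negative. Again each term is $O(2^{-\ell})$.

Together with (5), this gives $\|E(v)-F_{M,L}(v,\mu)\|\le C\sqrt\mu\le\mu^{1/4}$ for large $\ell$. So $Y=E$ on $\mathcal B$, and (G2) follows.

An evaluation involves $O((ML)^r)$ lattice points and $O(K)$ barrier parameters. At these points $\|u\|\le CL$, so each barrier problem takes $O(L/\mu)$ linear systems by Lemma 4(c). Substituting the parameters gives the counts. □

We can now prove the main result. All linear systems in the method have order at most $\max\{s,n+m\}$.

**Theorem 22.** *Let Assumptions 1–3 hold, and run Algorithm 7 with one of the rules below. Let $x^*$ be an accumulation point such that $Tx^*$ is regular, $\nabla^2P$ and the $\nabla^2c_i$ are Lipschitz near $x^*$, and the second-order condition of Assumption 11 holds.*

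*Then $x^k\to x^*$ with Q-order $\theta$, hence Q-quadratically for $\theta=2$. The total number of linear systems solved, in both stages, before an iterate within distance $\varepsilon$ of $x^*$ is produced is:*

(a) *$O(\varepsilon^{-\delta})$ for any given $\delta>0$, with Rule I and $K>1+2(r+1)/\delta$;*

(b) *$O(\log^{2r+3+2b(r+1)}(1/\varepsilon))$ for data of class $\gamma$, with Rule II and $b>(\gamma-1)(r+1)$;*

(c) *$O(\log^{2r+4}(1/\varepsilon))$ for analytic data, with Rule II and $b=1/(2r+2)$.*

*Proof.* Lemma 5 gives (G1), and Theorem 21 gives (G2). By Lemma 20, $Q$ is smooth near $x^*$, so Assumption 11 holds. Theorem 15 therefore applies.

By (12), every iteration with $e_k>\varepsilon$ uses only levels $\ell\le\theta\log_2(1/\varepsilon)+C$. Each level is used in at most one iteration. It accounts for at most $n+1$ evaluations of $g_\ell$ and four first-stage systems. Summing the counts of Theorem 21 over these levels gives (a) and (b). Part (c) is the case $\gamma=1$ of (b). □

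**Corollary 23.** *Let Assumptions 1–3 hold. Suppose that $P$ is strongly convex, the $c_i$ are convex, and their Hessians are locally Lipschitz. In case (B), the conclusions of Theorem 22 hold at the unique solution, from every strictly feasible starting point. In case (A), they hold with $h+h_0$ in place of $h$ for almost every $h_0\in R^s$.*

*Proof.* Since $Q$ is convex, the solution is the only KKT point. If it is regular, then $Q$ is smooth near it and the second-order condition holds. So only regularity in case (A) needs proof.

For index sets $J_+\subset J_0$, consider the affine space
$$\mathcal E=\{Gy+W_{J_+}^T\eta\mid W_{J_0}y=q_{J_0},\ \eta\in R^{|J_+|}\}.$$
A nonregular $v$ is a critical value of $(\omega,u)\mapsto h(\omega)-u$ on the product of a relatively open face of $\Omega$ with some $\mathcal E$. There are finitely many such maps. By Sard's theorem, the nonregular $v$ form a null set.

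Let $x$ solve the shifted problem, and put $v=Tx-h_0$. Then $Tx$ is regular for $h+h_0$ exactly when $v$ is regular for $h$. By optimality, $x=X(v)$, where $X(v)$ minimizes $P(x')-F(v,0)^TTx'$ over $x'\in\mathcal F$. Strong convexity makes $X$ Lipschitz. The exceptional shifts $h_0=TX(v)-v$ thus lie in the image of a null set under a Lipschitz map of $R^s$, which is null. □

Finally, we show that no choice of scenarios and weights in the usual gradient approximation matches Theorem 21.

**Proposition 24.** *Suppose that $Q$ is $C^3$ on an open ball and is not a polynomial of degree at most two there. Then there is $C>0$ such that, for all $N$, all $h^1,\dots,h^N\in R^s$, and all real weights $\xi^i$,*
$$\sup_x\Big\|\nabla Q(x)+T^T\sum_{i=1}^N\xi^iz_0(h^i-Tx)\Big\|\ge\frac1{CN^2},$$
*where $x$ ranges over the ball.*

*Proof.* Choose a segment in the ball on which the third derivative of $Q$ along the segment stays away from zero. The map $z_0$ is affine on each of finitely many convex polyhedra that cover $R^s$ [12]. So the sum has at most $CN$ breakpoints on the segment, and it is affine on a subsegment of length at least $1/(CN)$.

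Take the second difference at the ends and the midpoint of this subsegment. It vanishes for the sum. For the directional derivative of $Q$, it is at least $1/(CN^2)$ in absolute value. The error is at least a quarter of this at one of the three points. □

Under the hypothesis of Proposition 24, such a rule needs at least a constant times $2^{\ell/2}$ scenarios to satisfy (G2). For analytic data and a regular point, Rule II needs $O(\ell^{2r+1})$ lattice points.

## 6. Conclusion

We have given a feasible SSLE method for (1) that keeps the global convergence of [3]. Under second-order sufficiency, Lipschitz Hessians, and (G2), it converges Q-quadratically without strict complementarity or a Dennis-Moré condition. The main gain is in cost. At regular solutions, extrapolation of barrier solutions reduces the total work to $O(\varepsilon^{-\delta})$ for smooth data and to $O(\log^{2r+4}(1/\varepsilon))$ for analytic data.

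At nonregular solutions we prove no rate for Rules I and II. By (5), the plain lattice sum with $\mu=4^{-\ell}$, $M=2^\ell$, and $L=2\ell$ still satisfies (G1) and (G2) there, at a cost polynomial in $2^\ell$. Whether an adaptive rule can retain polylogarithmic work at such solutions is open. The size of the constants and the numerical behavior of the method also remain to be studied.
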